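# An exact multifidelity approximate Bayesian computation with cost independent of the system size

Claude

*Autonomous unpublished manuscript*

## Abstract

Many expensive simulators are systems of $M$ interacting particles whose cheap counterpart is a deterministic mean-field limit. Pre-filtering with this limit still requires a full $M$-particle simulation for every accepted parameter. We show that this cost can be removed without introducing bias. For a smooth acceptance kernel and a tolerance of order $M^{-1/2}$, we turn draws from the low-fidelity posterior into exact, independent, unweighted draws from the high-fidelity approximate Bayesian computation (ABC) posterior. The expected number of particles simulated is bounded uniformly in $M$. We also determine the smoothness required. If the output has $s$ bounded derivatives in the particle weights, the optimal expected number of particles is of order $M$, $\sqrt M$, $\log M$ and $1$ for $s=2$, $s=3$, $s=4$ and $s\ge5$. The optimal tail exponent of this number is $\min\{s/2-1,s/4\}$. The results cover the Kuramoto network with its Ott–Antonsen reduction. A variant gives size-independent exact inference for closed reaction networks.

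## 1 Introduction

Approximate Bayesian computation replaces likelihood evaluations by comparisons between simulated and observed data (Beaumont et al., 2002). For populations of oscillators, neurons, molecules or infected individuals, the price of one simulation grows with the population size $M$. Such models often have a deterministic limit as $M\to\infty$. The limit is cheap, but it lacks the fluctuations that determine posterior uncertainty.

Multifidelity methods combine a low-fidelity (LF) model of this kind with the high-fidelity (HF) one. Lazy ABC and delayed acceptance discard unpromising parameters early (Prangle, 2016; Golightly et al., 2015). Prescott and Baker (2020, 2021) and Warne et al. (2022) also allow early acceptance, at the price of negative weights. Cao, Wang and Zhou (2026) keep the weights nonnegative by using the LF model as a pre-filter, and bound the resulting bias. For a Kuramoto network filtered by its mean-field limit they save about 40% of the HF simulations. A pure filter, however good, runs the HF model at least once per accepted draw, so its cost is at least $M$.

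A second line of work removes the dependence on $M$ by giving up exactness. One can fit the mean-field model itself (Ratas and Pyragas, 2026), add Gaussian fluctuations (Fearnhead et al., 2014), or extrapolate from small simulations (Bickel and Yahav, 1988; Everitt, 2017). Multilevel and extrapolation methods in the number of particles go the other way, using finite systems to compute the limit (Haji-Ali and Tempone, 2018; Chassagneux et al., 2022). The closest exact results we know concern forward simulation. Devroye (1988) generates scalar sums of independent variables with a known law in constant expected time. Berenbrink et al. (2020) simulate finite-state populations in batches of about $\sqrt M$ interactions.

We prove that exactness and size-independent cost can be had together for nonlinear interacting systems. The algorithm couples the mean-field equation to a few explicit particles with random weights. The law of the weights is slightly signed, and it reproduces the moments of the true weight from the second onward. The first moment need not match, because the LF model supplies the mean. Theorem 1 gives the cost, Theorem 2 shows that its dependence on $M$ is optimal, and Theorem 3 treats reaction networks.

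Several ingredients are classical. Particles that carry only the deviation from a background appear in $\delta f$ methods (Parker and Lee, 1993). Random weights matching second and third moments come from the wild bootstrap (Mammen, 1993). We also use Lindeberg's (1922) replacement argument, randomized telescoping sums (Rhee and Glynn, 2015), and look-ahead proposals as in Pitt and Shephard (1999). Debiased estimators cannot in general be made nonnegative (Jacob and Thiery, 2015). Here they can, because every correction is small almost surely and not only in mean square.

Section 2 fixes the setting. Section 3 presents the algorithm and its theory, and Section 4 covers reaction networks. Section 5 gives examples and Section 6 discusses limitations. Proofs of the propositions and theorems are in Appendix S.1.

## 2 Preliminaries

### 2.1 Approximate Bayesian computation

Let $\theta$ have prior $\pi$. Particle $i$ has a *seed* $\omega_i$ containing all its randomness, and the seeds are independent with law $\mu$. The HF and LF summaries in $\mathbb R^d$ are
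$$
X=\Phi_\theta\Big(\frac1M\sum_{i=1}^M\delta_{\omega_i}\Big),\qquad \tilde x_\theta=\Phi_\theta(\mu).
$$
The map $\Phi_\theta$ may depend on $M$. All maps are assumed jointly measurable.

Fix an integer $q>d/2$ and the kernel
$$
K(u)=\frac1{1+|u|^{2q}} .
$$
As $q$ grows it approaches the indicator of the unit ball. For data $y$ and tolerance $\varepsilon$, the target is
$$
\pi_\varepsilon(d\theta)\propto p_\varepsilon(\theta)\,\pi(d\theta),\qquad p_\varepsilon(\theta)=\mathbb E\,K\big((X-y)/\varepsilon\big).
$$
This is the exact posterior when $X$ is observed with an error of density proportional to $K(\cdot/\varepsilon)$ (Wilkinson, 2013). The regime of interest is $\varepsilon\asymp M^{-1/2}$, the size of the fluctuations of $X$.

### 2.2 Pre-filtering with the mean-field limit

Let $B$ be the constant in Assumption 1 below, and put
$$
\tilde\varepsilon=\max\{\varepsilon,B/\sqrt M\},\qquad \tau=\varepsilon/\tilde\varepsilon\in(0,1],\qquad \tilde p(\theta)=K\big((\tilde x_\theta-y)/\tilde\varepsilon\big).
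$$
When $\varepsilon$ is a fixed multiple of $M^{-1/2}$, $\tau$ does not depend on $M$.

Passing a prior draw with probability $\tilde p(\theta)$ produces the LF posterior $\tilde\pi\propto\tilde p\,\pi$. Its density is explicit up to a constant, and sampling it involves no particles. We study the cost of converting draws from $\tilde\pi$ into draws from $\pi_\varepsilon$. Real arithmetic and deterministic differential equation solves are treated as exact.

## 3 Moment-matched hierarchical sampling for mean-field simulation models

### 3.1 A multi-fidelity simulator

For weights $a\in\mathbb R^k$ and seeds $\omega=(\omega_1,\dots,\omega_k)$, define
$$
X_\theta(a,\omega)=\Phi_\theta\Big(\mu+\frac1{\sqrt M}\sum_{i=1}^k a_i(\delta_{\omega_i}-\mu)\Big). \tag{1}
$$
This is the mean-field model interacting with $k$ explicit particles. For $k=0$ it is the LF model. For $k=M$ and $a_i=M^{-1/2}$ it is the HF model, and the Euclidean norm of the weights is $|a|=1$. Particles of weight zero can be omitted.

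A *run with $k$ particles* returns (1) and, on request, its derivative in one weight. That derivative is obtained from the linearized equations.

**Assumption 1.** There are a known integer $s\ge2$ and a known $B>0$ such that the following hold for all $\theta$, all $k\le M$ and all seeds.

(i) On $\{|a|<2\}$, the map $a\mapsto\sqrt M\,X_\theta(a,\omega)$ is $C^s$, and its partial derivatives of orders $1,\dots,s$ have norm at most $B$.

(ii) At $a_k=0$, we have $\int\partial_{a_k}X_\theta(a,\omega)\,\mu(d\omega_k)=0$.

Part (ii) expresses that $\delta_\omega-\mu$ has mean zero. Section 3.4 verifies both parts for smooth mean-field dynamics.

### 3.2 A moment-matched hierarchical rejection sampler

Fix $\theta$, and write
$$
f=K\big((X_\theta(a,\omega)-y)/\varepsilon\big),\qquad g=K\big((X_\theta(a,\omega)-y)/\tilde\varepsilon\big),\qquad \bar f=\chi(|a|^2)f .
$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. We set $\bar f=0$ when $|a|^2\ge3$. There is a constant $\Lambda=\Lambda(q,d)$ with $|\partial_{a_i}\log g|\le\Lambda$ and $|\partial^2_{a_i}\log g|\le\Lambda^2$ (Appendix S.1.1). Put
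$$
A=e^{6\Lambda^2},\qquad \gamma_s=\min\{s/2-1,\ s/4\}.
$$

**Weight laws.** For $1\le m\le M$, let
$$
\sigma_m^+=\Big(1-\frac mM\Big)\delta_0+\frac m{2M}\Big(1+\sqrt{\tfrac mM}\Big)\delta_{1/\sqrt m}+\frac m{2M}\Big(1-\sqrt{\tfrac mM}\Big)\delta_{-1/\sqrt m}.
$$
Its second and third moments are those of the true weight $M^{-1/2}$. Among $M$ independent draws from it, $m$ are nonzero on average.

Higher moments need a signed correction. For $s\le4$ let $\rho_m=0$. For $s\ge5$ let $\rho_m$ be the unique signed measure on $\{jm^{-1/4}:0\le j<s\}$ such that
$$
\int a^r\rho_m(da)=\begin{cases}0,&0\le r\le3,\\ M^{-r/2}-\int a^r\sigma_m^+(da),&4\le r<s.\end{cases}
$$
Set $\sigma_m=\sigma_m^++\rho_m$. Then $\sigma_M=\sigma_M^+=\delta_{1/\sqrt M}$.

**Levels.** For $s=2$ take $m_0=M$. Otherwise take $m_0=\min\{M,\lceil C_0\tau^{-2s-4q}\rceil\}$, where $C_0=C_0(s,q,d)$ is fixed in the proof. Let $m_\ell=\min\{2^\ell m_0,M\}$, and let $L$ be the first index with $m_L=M$. Write $\sigma^{(0)}=\sigma^+_{m_0}$, and $\sigma^{(\ell)}=\sigma_{m_\ell}$ for $1\le\ell\le L$.

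**Guided seeds.** The following tilt keeps all estimators within a constant multiple of $\tilde p(\theta)$.

> **Algorithm 1. Guided seeds.**
>
> **Input:** nonzero weights $a_1,\dots,a_k$ with $|a|^2\le3$.
>
> For $j=1,\dots,k$:
>
> 1. If $\Lambda|a_j|>1/2$, set $t_j\equiv0$. Otherwise set
> $$t_j(\omega)=a_j\,\partial_u\log g\big((a_1,\dots,a_{j-1},u),(\omega_1,\dots,\omega_{j-1},\omega)\big)\big|_{u=0}.$$
> 2. Draw $\omega\sim\mu$ and keep it as $\omega_j$ with probability $(1+t_j(\omega))/2$. Repeat until a seed is kept.
>
> **Output:** $\omega_1,\dots,\omega_k$ and $R=\prod_j(1+t_j(\omega_j))^{-1}$.

**Base term.** Draw $M$ independent weights from $\sigma^{(0)}$. If $|a|^2>3$, set $D_0=0$. Otherwise apply Algorithm 1 to the nonzero weights and set $D_0=R\bar f$. Let $E$ be the event $|a|^2\le2$. Its probability $\beta=\Pr\{\mathrm{Bin}(M,m_0/M)\le2m_0\}$ is known, and $\beta\ge1/2$ by Markov's inequality.

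**Correction at level $\ell\in\{1,\dots,L\}$.** Draw $i$ uniformly from $\{1,\dots,M\}$ and set $a_i=0$. Draw the other weights independently, from the normalized measure $|\sigma^{(\ell)}|$ for indices below $i$ and from the normalized measure $|\sigma^{(\ell-1)}|$ for indices above $i$. Let $S$ be the product of the signs of the selected masses, multiplied by $\|\sigma^{(\ell)}\|^{i-1}\|\sigma^{(\ell-1)}\|^{M-i}$. Here $\|\cdot\|$ is total absolute mass.

If $|a|^2>3$, set $D_\ell=0$. Otherwise apply Algorithm 1 to the nonzero weights and draw one further seed $\omega_i\sim\mu$. Let $\psi(u)$ be the value of $\bar f$ when $a_i$ is replaced by $u$, and set
$$
D_\ell=M\,S\,R\int\{\psi(u)-u\psi'(0)\}\,\big(\sigma^{(\ell)}-\sigma^{(\ell-1)}\big)(du). \tag{2}
$$
The integral is a sum of $O(s)$ terms. By symmetry, only the number of weights equal to each atom is needed. These multinomial counts can be drawn by inversion in expected time $O(m_\ell)$, so no list of length $M$ is formed.

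> **Algorithm 2. Exact multifidelity ABC.**
>
> 1. Draw $\theta\sim\tilde\pi$. Compute $D_0$ and set $W=D_0$.
> 2. If $L\ge1$, draw $\ell\ge1$ with probability $P_\ell=(2^{\gamma_s}-1)2^{-\gamma_s\ell}$. If $\ell\le L$ and $E$ occurred, compute $D_\ell$ with fresh randomness and add $D_\ell/(\beta P_\ell)$ to $W$.
> 3. Return $\theta$ with probability $W/(2A\tilde p(\theta))$. Otherwise go to step 1.

### 3.3 Theoretical properties

**Proposition 1.** Under Assumption 1, for every $\theta$ and $y$,
$$
\mathbb E\,W=p_\varepsilon(\theta),\qquad 0\le W\le2A\,\tilde p(\theta),\qquad p_\varepsilon(\theta)\ge\tau^{2q}A^{-1}\tilde p(\theta).
$$

Thus $W$ is a nonnegative unbiased likelihood estimate whose ratio to its mean is bounded uniformly in $M$, $\theta$ and $y$. It can also serve as the weight in importance sampling, MCMC or SMC.

Define
$$
r_2(M)=M,\qquad r_3(M)=\sqrt M,\qquad r_4(M)=1+\log M,\qquad r_s(M)=1\quad(s\ge5).
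$$

**Theorem 1.** Under Assumption 1, for every $M$, prior and $y$, Algorithm 2 returns an exact draw from $\pi_\varepsilon$. Let $N$ be the total number of seeds it draws. There is $C=C(s,q,d)$ such that:

(i) the expected number of draws from $\tilde\pi$ is at most $C\tau^{-2q}$;

(ii) $\Pr(N>n)\le C\tau^{-C}n^{-\gamma_s}$ for all $n\ge1$, and $\mathbb E N\le C\tau^{-C}r_s(M)$;

(iii) if a run with $k$ particles costs $O((1+k)^\kappa)$, where $\kappa\ge0$ and $s>4(\kappa+1)$, then for fixed $\tau$ the expected cost of all runs is bounded uniformly in $M$.

By (ii), aborting after $n$ seeds changes the output law by $O(n^{-\gamma_s})$ in total variation. If Assumption 1 holds for every $s$ with constants independent of $M$, accuracy $\delta$ therefore needs only $\delta^{-o(1)}$ particles in the worst case.

The next result shows that no algorithm does better on this class. The algorithm may choose parameters, seeds and weights adaptively, and may make any finite number of runs.

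**Theorem 2.** Let $s\ge2$, $M\ge4$ and $\varepsilon\le B/\sqrt M$. There are a prior, a seed law and data $y$ for which the following holds, with $c>0$ depending only on $s$. Consider algorithms that access the model only through runs.

(i) Suppose an algorithm samples $\pi_\varepsilon$ exactly for all models satisfying Assumption 1. Then on one such model,
$$
\Pr(\text{some run has more than }n\text{ particles})\ge c\,n^{-\gamma_s}\qquad\text{for all integers }1\le n\le M/4 .
$$
In particular, its largest run has expected size at least a constant multiple of $r_s(M)$.

(ii) An algorithm whose runs have at most $n$ particles, where $1\le n\le M/4$, has total variation error at least $cn^{-\gamma_s}/2$ on some such model.

(iii) If $K$ is replaced by the indicator of $\{|u|<1\}$, an exact algorithm must, on some such model, make a run with more than $\lfloor M/4\rfloor$ particles with probability at least $1/3$.

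The number four has a simple origin. Any $n$ weights with $\sum a_i^2=1$ satisfy $\sum a_i^4\ge1/n$, whereas the true system has $\sum a_i^4=1/M$. A small system can imitate the second and third moments, but not the fourth.

The same acceptance step also simulates noisy observations exactly. Fix $\theta$, propose $y=\tilde x_\theta+\tilde\varepsilon\xi$ with $\xi$ of density proportional to $K$, and accept as in step 3. The accepted $y$ has the law of $X+\varepsilon\xi$, with the same cost bounds.

### 3.4 Assessment of simulation model suitability

Consider, on a fixed interval $[0,T]$, the finite-dimensional particle dynamics
$$
\dot x_i=b_\theta(t,x_i,z(t),\omega_i),\qquad z(t)=\frac1M\sum_{i=1}^M h_\theta(t,x_i(t),\omega_i),\qquad X=\Sigma_\theta(z), \tag{3}
$$
where $x_i(0)$ is a function of $(\theta,\omega_i)$. Additive Brownian noise is included: put the path into $\omega_i$ and subtract it from the state. For a signed measure $\nu$, define $\Phi_\theta(\nu)$ by replacing the average in (3) with an integral against $\nu$.

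**Proposition 2.** Suppose that the following bounds hold uniformly in $\theta$ and $\omega$.

- The functions $b$ and $h$ are continuous, and $h$ is bounded.
- Their derivatives in $(x,z)$ of orders $1,\dots,s+1$ are continuous and bounded.
- The functional $\Sigma_\theta$ is $C^s$ on continuous paths with the supremum norm, and its derivatives are bounded on bounded sets.

Then Assumption 1 holds with $B$ independent of $M$.

No stability, identifiability or nondegeneracy is required. In practice, the LF solver must accept an external forcing, so that it can be coupled to explicit particles.

## 4 A size-independent algorithm for reaction networks

Jump processes are not pathwise differentiable, so Proposition 2 does not apply to them. The same weight laws can instead be applied to reaction events.

Let $x(t)\in\mathbb R^{n_0}$ start at a given point and jump by $\zeta_r/M$ at rate $M\lambda_{\theta,r}(x)$, for finitely many integer vectors $\zeta_r$. The LF model is $\dot{\tilde x}=\sum_r\zeta_r\lambda_{\theta,r}(\tilde x)$, with the same initial point. For a fixed matrix $\mathsf S$, the summaries are $X=\mathsf S x(T)$ and $\tilde x_\theta=\mathsf S\tilde x(T)$. Define $\tilde\varepsilon$, $\tau$ and $\tilde p$ with $B=1$.

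**Assumption 2.** The chain stays in a bounded set independent of $M$, on which the rates are bounded. All LF paths lie in a compact subset $\mathcal K$ of a bounded open set $\mathcal O$. On $\mathcal O$ the rates are nonnegative, smooth and bounded, with bounded derivatives of every order. The bounds are known and uniform in $\theta$.

Let $\nu_m$ be the image of $M\sigma_m$, restricted to $a\ne0$, under $a\mapsto w=a/\sqrt M$. The intermediate fidelities have the signed generators
$$
\mathcal A_mV(x)=\sum_r\lambda_{\theta,r}(x)\Big[\zeta_r\cdot\nabla V(x)+\int\{V(x+w\zeta_r)-V(x)-w\zeta_r\cdot\nabla V(x)\}\,\nu_m(dw)\Big]. \tag{4}
$$
The operator $\mathcal A_m$ describes a differential equation interrupted by $O(m)$ jumps, and $\mathcal A_M$ is the generator of the true chain.

**Theorem 3.** Let Assumption 2 hold, and let the cost of solving a system of ordinary differential equations be polynomial in its dimension. There is an algorithm that returns an exact draw from $\pi_\varepsilon$ using, in expectation, at most $C\tau^{-C}$ draws from $\tilde\pi$ and at most $C\tau^{-C}$ further cost. The constant $C$ does not depend on $M$, $y$ or the prior.

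Event-by-event simulation needs order $M$ operations for a single path. The algorithm is constructed in Appendix S.1.5.

## 5 Examples

### 5.1 Toy example

Let $X=M^{-1}\sum_ih_\theta(\omega_i)$, where $|h_\theta|\le1$ and the mean $\tilde x_\theta$ is known. Then
$$
X_\theta(a,\omega)=\tilde x_\theta+M^{-1/2}\sum_ia_i\{h_\theta(\omega_i)-\tilde x_\theta\},
$$
and Assumption 1 holds for every $s$ with $B=2$. For fixed $\tau$, a bounded expected number of summands gives an exact posterior draw. Nothing about their law is supplied beyond the bound and the mean.

### 5.2 Kuramoto oscillator network

The model used by Prescott and Baker (2021) and Cao, Wang and Zhou (2026) is
$$
\dot\varphi_j=\Omega_j+\kappa_0\,\mathrm{Im}(ze^{-\mathrm i\varphi_j}),\qquad \varphi_j(0)=0,\qquad z=\frac1M\sum_je^{\mathrm i\varphi_j}.
$$
Here $\Omega_j=\Omega_0+\eta\,\omega_j$, the seeds are standard Cauchy, and $\theta=(\kappa_0,\Omega_0,\eta)$. Proposition 2 bounds only the derivatives of the drift, so the heavy tails do no harm. If $\kappa_0$ is bounded, the proposition applies for every $s$ to smooth summaries, such as values of $z$ and time averages of $|z|^2$. The summaries in those two papers involve $|z|$ and $\arg z$, which are singular at $z=0$, and must be replaced by smooth versions.

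With $w_j=a_j/\sqrt M$, the simulator (1) consists of $k$ phase equations together with
$$
z=\Big(1-\sum_jw_j\Big)Z+\sum_jw_je^{\mathrm i\varphi_j},\qquad \dot Z=(\mathrm i\Omega_0-\eta)Z+\frac{\kappa_0}2(z-\bar zZ^2),\quad Z(0)=1 . \tag{5}
$$
For $k=0$ this is the LF model of those papers.

Equation (5) is exact, by the argument of Ott and Antonsen (2008). For any continuous forcing $z$, the function $u=e^{\mathrm i\varphi}$ solves $\dot u=\mathrm i\Omega u+\frac{\kappa_0}2(z-\bar zu^2)$ with $u(0)=1$. For complex $\Omega$,
$$
\frac d{dt}(1-|u|^2)=2\,\mathrm{Im}\,\Omega\,|u|^2-\kappa_0\,\mathrm{Re}(\bar uz)(1-|u|^2).
$$
Hence $|u|\le1$ when $\mathrm{Im}\,\Omega\ge0$. So $u(t)$ is bounded and analytic in $\Omega$ on the upper half-plane, and continuous up to its boundary. By the Poisson formula, its Cauchy average is its value at $\Omega_0+\mathrm i\eta$, which is $Z(t)$.

A run therefore costs $O(1+k)$, and Theorem 1(iii) applies with $s=9$.

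### 5.3 Epidemic model

In the SIR model, the susceptible and infected fractions $(x_1,x_2)$ have reaction rates $\theta_1x_1x_2$ and $\theta_2x_2$. Suppose the initial fractions are bounded away from zero and the parameters are bounded. The LF paths then stay in a compact subset of the open positive quadrant, and Theorem 3 applies.

## 6 Discussion

When the LF model is a mean-field limit, it can do more than select parameters for HF simulation. It can stand in for all but a bounded expected number of the particles, without changing the target and without negative weights in the output.

Drawing from $\tilde\pi$ can also have bounded cost. Suppose that $\theta\in[0,1]^p$ with $2q>p$, that the prior density is bounded above and below, that $\theta\mapsto\tilde x_\theta$ is bi-Lipschitz, and that $\tilde\varepsilon\le1$. Suppose a one-off deterministic fit has given $\hat\theta$ with $|\tilde x_{\hat\theta}-y|=O(\tilde\varepsilon)$. Then $\tilde p(\theta)$ is within constant factors of $(1+|\theta-\hat\theta|^{2q}/\tilde\varepsilon^{2q})^{-1}$. Rejection from this density takes $O(1)$ LF runs.

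These are complexity results, and we report no numerical experiments. The constants are large, a bound $B$ must be known, and the bound from Proposition 2 grows exponentially with $T$. We do not expect a gain for networks of a few dozen oscillators. In finite precision, solver errors must be small relative to $M^{-1/2}$, which brings back some dependence on $M$.

Two questions remain open. We have not optimized the power of $1/\tau$. Also, the obstruction to indicator kernels in Theorem 2(iii) uses a degenerate summary, and we do not know whether it persists for summaries with smooth densities.

## Supplemental materials

## Appendix S.1: Proofs

In S.1.1 and S.1.2, constants $C$ depend only on $(s,q,d)$ and may change from line to line.

### S.1.1 Auxiliary results

Every derivative of the polynomial $1/K$ is bounded by a constant times $1/K$. Hence $|\partial^\alpha K|\le C_\alpha K$ for each multi-index $\alpha$. Also
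$$
\tau^{2q}K(u)\le K(u/\tau)\le K(u),\qquad K(u+v)\le C(1+|v|)^{2q}K(u). \tag{6}
$$
The function $U=(X_\theta-y)/\tilde\varepsilon$ has derivatives of orders $1,\dots,s$ bounded by $1$, and $g=K(U)$, $f=K(U/\tau)$. The chain rule gives the constant $\Lambda$ of Section 3.2, together with
$$
\tau^{2q}g\le f\le g,\qquad |\partial_{a_i}^r\bar f|\le C\tau^{-s}g\quad(r\le s,\ |a|^2\le3). \tag{7}
$$
At $a_i=0$, the value of $U$ does not depend on $\omega_i$, and $\partial_{a_i}\chi(|a|^2)=0$. Assumption 1(ii) therefore gives
$$
\int\partial_{a_i}\bar f\,\mu(d\omega_i)=\int\partial_{a_i}\log g\,\mu(d\omega_i)=0\qquad\text{at }a_i=0. \tag{8}
$$

**Lemma S.1.** For $1\le m\le M$:

(a) $\sigma_m$ has total mass $1$, and $\int a^r\sigma_m(da)=M^{-r/2}$ for $2\le r<s$;

(b) $\|\rho_m\|\le C/M$, and hence $1\le\|\sigma_m\|\le1+C/M$ and $|\sigma_m|(\mathbb R\setminus\{0\})\le Cm/M$;

(c) $\int|a|^r(\sigma_m^++|\rho_m|)(da)\le CM^{-1}m^{-\gamma_r}$ for $2\le r\le s$.

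*Proof.* For $r\ge1$, the $r$th moment of $\sigma_m^+$ is $M^{-1}m^{1-r/2}$ when $r$ is even, and this quantity times $\sqrt{m/M}$ when $r$ is odd. For $r=2,3$ it equals $M^{-r/2}$. Part (a) follows from the definition of $\rho_m$.

For $r\ge4$, both this moment and $M^{-r/2}$ lie in $[0,M^{-1}m^{1-r/2}]$. Let $c_j$ be the mass of $\rho_m$ at $jm^{-1/4}$. Then $\sum_jc_jj^r=0$ for $r\le3$, and
$$
\Big|\sum_jc_jj^r\Big|\le M^{-1}m^{1-r/4}\le M^{-1}\qquad(4\le r<s).
$$
Inverting this fixed Vandermonde system gives (b). The integral in (c) is then at most $M^{-1}(m^{1-r/2}+Cm^{-r/4})$. ∎

**Lemma S.2.** In Algorithm 1, $\mathbb E[R\,F(\omega)]=\int F\,d\mu^{\otimes k}$ for every bounded $F$, and
$$
A^{-1}\tilde p(\theta)\le R\,g(a,\omega)\le A\,\tilde p(\theta).
$$
The numbers of seeds drawn at the $k$ steps are independent geometric variables of mean $2$.

*Proof.* We have $|t_j|\le1/2$, and $\int t_j\,d\mu=0$ by (8). Each attempt thus succeeds with probability $1/2$, whatever the past. The kept seed has conditional law $(1+t_j)\mu$, so $R$ is the likelihood ratio.

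Let $g_j$ be the value of $g$ with the first $j$ particles, so that $g_0=\tilde p(\theta)$. If $\Lambda|a_j|\le1/2$, Taylor's theorem and the inequality $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$ give
$$
\big|\log(g_j/g_{j-1})-\log(1+t_j(\omega_j))\big|\le2\Lambda^2a_j^2 .
$$
Otherwise $t_j=0$, and the left side is at most $\Lambda|a_j|\le2\Lambda^2a_j^2$. Sum over $j$ and use $|a|^2\le3$. ∎

### S.1.2 Proofs of Proposition 1 and Theorem 1

*Unbiasedness.* Let
$$
I_\ell=\iint\bar f(a,\omega)\,\mu^{\otimes M}(d\omega)\,(\sigma^{(\ell)})^{\otimes M}(da).
$$
Since $\sigma^{(L)}=\delta_{1/\sqrt M}$ and $\chi(1)=1$, we have $I_L=p_\varepsilon(\theta)$. Lemma S.2 gives $\mathbb ED_0=I_0$.

Put $\Delta_\ell=\sigma^{(\ell)}-\sigma^{(\ell-1)}$. Then
$$
(\sigma^{(\ell)})^{\otimes M}-(\sigma^{(\ell-1)})^{\otimes M}=\sum_{i=1}^M(\sigma^{(\ell)})^{\otimes(i-1)}\otimes\Delta_\ell\otimes(\sigma^{(\ell-1)})^{\otimes(M-i)} .
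$$
In (2), the factors $M$, $S$ and $R$ are the importance weights for $i$, for the other particle weights, and for their seeds. By (8), $\psi'(0)$ has conditional mean zero. Hence $\mathbb ED_\ell=I_\ell-I_{\ell-1}$. The level and the correction are independent of $E$, so
$$
\mathbb EW=I_0+\sum_{\ell=1}^L(I_\ell-I_{\ell-1})=p_\varepsilon(\theta).
$$

*Size of the corrections.* Corrections occur only when $s\ge3$ and $m_0<M$. Take $r=3$ for $\ell=1$ and $r=s$ for $\ell\ge2$. The moments of $\Delta_\ell$ of orders $0$ and $2,\dots,r-1$ vanish. Taylor's theorem and Lemma S.1(c) bound the absolute value of the integral in (2) by
$$
C\,M^{-1}m_{\ell-1}^{-\gamma_r}\sup_u|\psi^{(r)}(u)| .
$$
The function $\psi$ vanishes unless $|a|^2+u^2\le3$, and on that range $\log g$ is $\Lambda$-Lipschitz in $u$. So (7) gives $\sup|\psi^{(r)}|\le C\tau^{-s}g(a,\omega)$, where $a_i=0$.

Next, $|S|\le(1+C/M)^M\le e^C$ and $Rg\le A\tilde p(\theta)$. For $\ell\le L$ we have $m_{\ell-1}=2^{\ell-1}m_0$, and $\gamma_s\ge\gamma_3=1/2$. Therefore
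$$
\frac{|D_\ell|}{\beta P_\ell}\le C_1\tau^{-s}m_0^{-1/2}\,\tilde p(\theta)\qquad(1\le\ell\le L),
$$
with $C_1$ independent of $m_0$. Choose $C_0=(AC_1)^2$. The right side is then at most $\tau^{2q}A^{-1}\tilde p(\theta)$.

*Range of $W$.* By (7) and Lemma S.2, $0\le D_0\le A\tilde p(\theta)$. On $E$ we have $\bar f=f$, so $D_0\ge\tau^{2q}A^{-1}\tilde p(\theta)$. A correction is added only on $E$. Hence $0\le W\le2A\tilde p(\theta)$.

Applying Lemma S.2 to the HF weights gives $p_\varepsilon(\theta)=\mathbb E[Rf]\ge\tau^{2q}A^{-1}\tilde p(\theta)$. This proves Proposition 1.

*Exactness.* The trials of Algorithm 2 are independent and identically distributed. A trial proposes from $\tilde\pi\propto\tilde p\,\pi$ and accepts with conditional probability $p_\varepsilon/(2A\tilde p)$. The output therefore has law $\pi_\varepsilon$. The acceptance probability $\alpha$ of a trial is at least $\tau^{2q}/(2A^2)$, which proves (i).

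*Number of seeds.* Let $N_t$ be the number of seeds drawn in trial $t$. Assign level $0$ to a trial if $L=0$ or if the drawn level exceeds $L$. Given level $\ell$, Lemmas S.1(b) and S.2 bound $N_t$ by $1+\sum_j\xi_jG_j$. Here all variables are independent, the $G_j$ are geometric of mean $2$, and the $\xi_j$ are Bernoulli with $\sum_j\mathbb E\xi_j\le Cm_\ell$. Since $\mathbb Ee^{G_j/(4m_\ell)}\le1+C/m_\ell$,
$$
\mathbb E\big[e^{N_t/(4m_\ell)}\mid\ell\big]\le C .
$$

For $s=2$ this gives $\mathbb EN_t\le CM$, and the tail claim is trivial because $\gamma_2=0$. For $s\ge3$,
$$
\Pr(N_t>n)\le C\sum_{\ell\ge0}2^{-\gamma_s\ell}e^{-n/(2^{\ell+2}m_0)}\le C(m_0/n)^{\gamma_s},
$$
$$
\mathbb EN_t\le Cm_0\sum_{\ell=0}^L2^{(1-\gamma_s)\ell}\le Cm_0\,r_s(M),
$$
where we used $2^L\le2M$. Wald's identity gives $\mathbb EN=\mathbb EN_1/\alpha$.

If $N>n$, some trial $t$ that is reached has $N_t>n/(2t^2)$. Reaching trial $t$ is independent of $N_t$, so
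$$
\Pr(N>n)\le C(m_0/n)^{\gamma_s}\sum_{t\ge1}(1-\alpha)^{t-1}t^{2\gamma_s}\le C\tau^{-C}n^{-\gamma_s}.
$$
This proves (ii).

Trial $t$ makes $O(1+N_t)$ runs, each with at most $N_t$ particles. Its cost is $O((1+N_t)^{\kappa+1})$. Under the condition in (iii), $\gamma_s=s/4>\kappa+1$, so this cost has mean bounded uniformly in $M$. Wald's identity completes the proof. ∎

### S.1.3 Proof of Theorem 2

We construct a smooth functional that vanishes on every system with at most $n$ particles, but is of order $n^{-\gamma_s}$ on the true system.

*Coordinates.* Let $\mu$ be uniform on $[0,1)$, and divide this interval into $M^2$ equal bins. Let $v_j$ equal $1$ on the left half of bin $j$, $-1$ on its right half, and $0$ elsewhere. For a signed measure $\nu$, put $z_j=\sqrt M\int v_j\,d\nu$. In (1) we have $z_j=\sum_ia_iv_j(\omega_i)$. A run with $k$ particles thus has at most $k$ nonzero coordinates, and each $\partial_{a_i}$ acts as $\pm\partial_{z_j}$ for one $j$.

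*The functional.* Fix $1\le n\le M/4$. Take $\lambda=n^{1/2}$ if $s\le4$, and $\lambda=n^{1/4}$ otherwise. Put $\Gamma=\lambda^4/n\ge1$ and $b=2\lambda^2/n\le2$. In both cases $\lambda^{-s}\Gamma=n^{-\gamma_s}$.

Let $\chi_1$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and $1$ on $[3/2,\infty)$. Define
$$
\phi(x)=\frac{bx^2-x^4}{1+x^4},\qquad Q(z)=\frac1\Gamma\sum_j\phi(\lambda z_j),\qquad H(z)=n^{-\gamma_s}\chi_1(Q(z)).
$$

*Smoothness.* The derivatives of $\phi$ are bounded uniformly in $b\in[0,2]$. A partial derivative of $Q$ of order $r\ge1$ involves at most one term of the sum, so it is $O(\Gamma^{-1}\lambda^r)$. Since $\Gamma\ge1$, the chain rule gives the same bound for $\chi_1\circ Q$. Derivatives of $H$ of order $1\le r\le s$ are therefore at most $C_s\lambda^{r-s}\le C_s$, for some $C_s\ge1$.

*Small systems.* We have $\phi(0)=0$ and $\phi\le b^2/4$. If $z$ has at most $n$ nonzero coordinates, then $Q(z)\le nb^2/(4\Gamma)=1$, and $H(z)=0$.

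*The true system.* With probability at least $1/2$, the $M$ seeds fall in distinct bins. On that event,
$$
Q(z)=\frac M\Gamma\,\phi\Big(\frac\lambda{\sqrt M}\Big)=\frac{2-n/M}{1+\lambda^4/M^2}\ge\frac{7/4}{17/16}>\frac32,
$$
so $H(z)=n^{-\gamma_s}$.

*Two models.* Let $\theta$ be uniform on $\{0,1\}$, let $e$ be a unit vector, and take $y=\varepsilon e$. The null model has $\Phi_0=\Phi_1=0$. The alternative has $\Phi_0=0$ and $\Phi_1=\varepsilon H(z)e/C_s$. Both satisfy Assumption 1(i), since $\sqrt M\varepsilon\le B$. Both satisfy Assumption 1(ii), since $\int v_j\,d\mu=0$.

Under the null model, both likelihoods equal $1/2$. For $x\in[0,1]$ we have $K((1-x)e)\ge1/(2-x)\ge1/2+x/4$. Under the alternative, therefore, $p_\varepsilon(1)\ge1/2+n^{-\gamma_s}/(8C_s)$. The posterior probabilities of $\theta=1$ in the two models differ by at least $cn^{-\gamma_s}$, with $c=1/(24C_s)$.

Run an algorithm on both models with the same internal randomness. The executions agree until it requests a run with more than $n$ particles. This includes derivative requests, because $H$ vanishes for all values of the weights in smaller runs. So the total variation distance between the two output laws is at most the null probability of such a request.

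This proves (ii) and the tail bound in (i). The null model does not depend on $n$, so summing over $n\le M/4$ gives the bound on the expectation.

For (iii), take $n=\lfloor M/4\rfloor$ and change $\Phi_0$ to the constant $y$ in both models. With the indicator kernel, $p_\varepsilon(0)=1$. The likelihood $p_\varepsilon(1)$ is $0$ under the null model and at least $1/2$ under the alternative. The posteriors differ by at least $1/3$, and the same coupling applies. ∎

### S.1.4 Proof of Proposition 2

We use the pathwise formulation of mean-field equations due to Tanaka (1984). For a continuous path $z$, let $x^{z,\omega}$ solve the first equation of (3), and put $\Psi(z,\omega)(t)=h_\theta(t,x^{z,\omega}(t),\omega)$.

The variational equations and Gronwall's inequality show that $\Psi$ and its derivatives in $z$ up to order $s+1$ are uniformly bounded. They also give
$$
|D\Psi(z,\omega)[v](t)|\le C_2\int_0^t|v(u)|\,du .
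$$
The extra derivative justifies differentiating $\int\Psi\,d\mu$ up to $s$ times under the integral.

Write $w_i=a_i/\sqrt M$ and $\nu=\mu+\sum_iw_i(\delta_{\omega_i}-\mu)$. For $k\le M$ and $|a|<2$, the Cauchy–Schwarz inequality gives $\sum|w_i|<2$. Hence $\|\nu\|\le5$.

The field solves $z=\int\Psi(z,\omega)\,\nu(d\omega)$. In the equivalent norm $\sup_te^{-10C_2t}|z(t)|$, the right side is a contraction with constant $1/2$. There is thus a unique solution, bounded by $5\sup|h|$, and it is $C^s$ in $w$ by the implicit function theorem. The operator $\mathcal J=I-\int D\Psi\,d\nu$ has a uniformly bounded inverse, and
$$
\partial_{w_i}z=\mathcal J^{-1}\Big(\Psi(z,\omega_i)-\int\Psi(z,\omega)\,\mu(d\omega)\Big).
$$
At $w_i=0$, neither $z$ nor $\mathcal J$ depends on $\omega_i$. The derivative then has mean zero in $\omega_i$, which gives Assumption 1(ii).

For a multi-index $\alpha$ with $|\alpha|\le s$, differentiating the fixed-point equation expresses $\mathcal J\partial^\alpha_wz$ as a sum whose number of terms is bounded in terms of $|\alpha|$. Each term is a derivative of $\Psi$, applied to lower-order derivatives of $z$ and integrated against $\nu$ or some $\delta_{\omega_i}-\mu$. By induction these derivatives of $z$ are bounded independently of $k$ and $M$, and so are those of $\Sigma_\theta(z)$. Finally,
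$$
\partial_a^\alpha(\sqrt MX_\theta)=M^{(1-|\alpha|)/2}\,\partial_w^\alpha\Sigma_\theta(z),
$$
which gives Assumption 1(i). ∎

### S.1.5 Proof of Theorem 3

Take $s=4q+8$, so that $\gamma_s=q+2$. Fix $\theta$. Constants may now depend on the network, $T$, $\mathsf S$, $q$ and the bounds in Assumption 2. Write $f(x)=K((\mathsf Sx-y)/\varepsilon)$. By (6) and the derivative bounds on $K$,
$$
|\partial^\alpha f(x)|\le C\tau^{-s}M^{|\alpha|/2}\big(1+\sqrt M|x-\tilde x(T)|\big)^{2q}\,\tilde p(\theta)\qquad(|\alpha|\le s). \tag{9}
$$
We construct a bounded signed estimator of $p_\varepsilon(\theta)$ and then convert it into an acceptance decision. Step 2 is a form of measure-valued differentiation (Pflug, 1996). Step 3 samples a Duhamel formula, in the spirit of Bally and Kohatsu-Higa (2015).

*Step 1: localization.* Multiply the rates by a fixed smooth cutoff that has compact support in $\mathcal O$ and equals $1$ on a neighbourhood of $\mathcal K$. Let $p'$ be the ABC likelihood of the modified chain. The LF path is unchanged, and the two chains can be coupled to agree until they leave that neighbourhood.

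The exponential martingale inequality and Gronwall's inequality give the standard estimate (Darling and Norris, 2008)
$$
\Pr\Big(\sup_{t\le T}|x(t)-\tilde x(t)|>u\Big)\le Ce^{-cMu^2}\qquad(0<u\le u_0),
$$
for some $u_0>0$. Both chains stay in a bounded set, on which $f\le CM^q\tilde p(\theta)$. Therefore
$$
|p_\varepsilon(\theta)-p'|\le CM^qe^{-c_1M}\tilde p(\theta).
$$
Also $|x(T)-\tilde x(T)|\le C/\sqrt M$ with probability at least $1/2$. With (6), this gives $p_\varepsilon(\theta)\ge c\tau^{2q}\tilde p(\theta)$.

Both chains have $O(M^{n_0})$ states, so their master equations give $p_\varepsilon(\theta)-p'$ at cost polynomial in $M$. Compute this difference with probability $e^{-c_1M/2}$ and divide it by that probability. Otherwise use zero. The result is unbiased, is bounded by $C\tilde p(\theta)$, and has bounded expected cost.

It remains to estimate $p'$. From now on the rates are the modified ones.

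*Step 2: propagating derivatives.* Rescale time so that $\sum_r\lambda_r\le1$. Add a reaction with $\zeta_0=0$ so that the rates sum to $1$. Put $b=\sum_r\lambda_r\zeta_r$ and $J_wV(x)=\sum_r\lambda_r(x)V(x+w\zeta_r)$. Since $\int w\,\nu_m(dw)=m/M$, formula (4) becomes
$$
\mathcal A_m=(1-m/M)\,b\cdot\nabla+\int(J_w-I)\,\nu_m(dw).
$$
Let $F_t$ denote composition with the flow of $(1-m/M)b$. The semigroup of $\mathcal A_m$ is
$$
\mathcal P_t^m=e^{-t\nu_m(\mathbb R)}\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}\int F_{t_1}J_{w_1}F_{t_2-t_1}\cdots J_{w_k}F_{t-t_k}\prod_j\nu_m(dw_j)\,dt_j . \tag{10}
$$
The series converges on each space of functions with a given number of bounded derivatives.

For $|\alpha|\le s$, we can write $\partial^\alpha J_wV(x)$ as an integral of values $\partial^{\alpha'}V(x')$ against an explicit signed measure. That measure has absolute mass at most $1+C|w|$ and is supported on $|\alpha'|\le|\alpha|$, $|x'-x|\le C|w|$.

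To see this, apply Leibniz's rule. The terms in which no derivative falls on the rates have total mass $1$. For $\alpha'<\alpha$, the identity $\sum_r\partial^{\alpha-\alpha'}\lambda_r=0$ gives
$$
\sum_r\partial^{\alpha-\alpha'}\lambda_r(x)\,\partial^{\alpha'}V(x+w\zeta_r)=w\sum_r\partial^{\alpha-\alpha'}\lambda_r(x)\int_0^1\zeta_r\cdot\nabla\partial^{\alpha'}V(x+uw\zeta_r)\,du .
$$

Similarly, $\partial^\alpha F_tV(x)$ is a combination of derivatives of $V$ of order at most $|\alpha|$, evaluated at the image of $x$. Its coefficients have absolute sum at most $1+Ct$, because the flow has first derivative $I+O(t)$ and higher derivatives $O(t)$. They are computed from an ordinary differential equation of fixed dimension.

Consequently, any derivative of a product in (10) can be estimated without bias by following a single pair $(x,\alpha)$. At each factor, sample the next pair from the normalized absolute measure, and multiply a running weight by the sign and the absolute mass. This takes $O(1+k)$ work, and the final weight is at most $C\exp(C\sum_j|w_j|)$ in absolute value.

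*Step 3: one level.* Let $m<m'\le\min\{2m,M\}$. Duhamel's formula gives
$$
(\mathcal P_T^{m'}-\mathcal P_T^m)f=\int_0^T\mathcal P_t^m(\mathcal A_{m'}-\mathcal A_m)\mathcal P_{T-t}^{m'}f\,dt .
$$
The moments of $\nu_{m'}-\nu_m$ of orders $2,\dots,s-1$ vanish. By (4) and Taylor's formula with integral remainder, $(\mathcal A_{m'}-\mathcal A_m)V(x)$ is an integral of $s$th derivatives of $V$ at points within $C/\sqrt M$ of $x$. By Lemma S.1(c), its absolute mass is at most $CM^{-s/2}m^{-\gamma_s}$.

Draw $t$ uniformly. Given jump times and sizes $w_j=a_j/\sqrt M$ on both sides of $t$, follow the pair $(x,\alpha)$ from $(x(0),0)$ through all three operators. Multiply the running weight by the final value $\partial^\alpha f(x)$.

The sampled path has drift within $Cm/M$ of $b$, and its jumps have total size at most $C(1+\sum|a_j|)/\sqrt M$. By Gronwall's inequality, its endpoint satisfies
$$
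\sqrt M\,|x-\tilde x(T)|\le C\Big(\sqrt m+\sum_j|a_j|\Big).
$$
Use (9), the inequality $(1+u)^{2q}\le e^{2qu}$, and $|w_j|\le|a_j|/\sqrt m$. The conditional estimate is then bounded by
$$
C\tau^{-s}m^{q-\gamma_s}\,\tilde p(\theta)\prod_je^{C_3|a_j|/\sqrt m}. \tag{11}
$$

Now draw the jumps from a Poisson process of intensity $\hat\nu=e^{C_3|a|/\sqrt m}|\nu|$, where $\nu=\nu_m$ before $t$ and $\nu=\nu_{m'}$ after $t$. On an interval of length $u$, the importance weight for (10) is
$$
\pm\,e^{u\{\hat\nu(\mathbb R)-\nu(\mathbb R)\}}\prod_je^{-C_3|a_j|/\sqrt m}.
$$
The product cancels the one in (11). By Lemma S.1(b),
$$
\hat\nu(\mathbb R)-\nu(\mathbb R)\le2m(e^{C_3/m}-1)+C\le C .
$$
We obtain an unbiased estimator of $(\mathcal P_T^{m'}-\mathcal P_T^m)f(x(0))$. It is bounded by $C\tau^{-s}m^{-2}\tilde p(\theta)$ and has expected cost $O(m)$.

The same construction without the middle operator estimates $\mathcal P_T^1f(x(0))$. No derivatives arise, so the bound is $C\tau^{-s}\tilde p(\theta)$ and the expected cost is $O(1)$.

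*Step 4: acceptance.* Since $p'=\mathcal P_T^Mf(x(0))$, telescope over $m=\min\{2^\ell,M\}$. Choose one level with probability proportional to $4^{-\ell}$ and divide its estimator by that probability. Add the term from Step 1. The result $W$ has bounded expected cost and satisfies
$$
\mathbb EW=p_\varepsilon(\theta),\qquad |W|\le\bar W:=C_4\tau^{-s}\tilde p(\theta).
$$
By Step 1, $v=p_\varepsilon(\theta)/\bar W$ is at least $v_0=c\tau^{s+2q}$.

We use the following result of Huber (2016). Given $C'>1$, $v_0\in(0,1)$ and a coin of unknown probability $p$ with $C'p\le1-v_0$, one can flip a coin of probability $C'p$ using at most $9.5C'/v_0$ input flips on average.

A flip with conditional probability $(1-W/\bar W)/2$ has probability $(1-v)/2$. Apply Huber's result with $C'=2$, using a fresh $W$ for each flip, and exchange heads and tails. This yields a coin of probability exactly $v$.

Accepting $\theta\sim\tilde\pi$ with this coin gives a draw from $\pi_\varepsilon$. The expected number of proposals is at most $1/v_0$, and each uses at most $19/v_0$ copies of $W$ on average. Wald's identity gives the stated cost. ∎

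## References

Bally, V. and Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. *Annals of Applied Probability* 25.

Beaumont, M. A., Zhang, W. and Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics* 162.

Berenbrink, P., Hammer, D., Kaaser, D., Meyer, U., Penschuck, M. and Tran, H. (2020). Simulating population protocols in sub-constant time per interaction. *European Symposium on Algorithms*.

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association* 83.

Cao, X., Wang, S. and Zhou, Y. (2026). A multifidelity approximate Bayesian computation with pre-filtering. arXiv:2602.01770.

Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability* 32.

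Darling, R. W. R. and Norris, J. R. (2008). Differential equation approximations for Markov chains. *Probability Surveys* 5.

Devroye, L. (1988). Generating sums in constant average time. *Proceedings of the Winter Simulation Conference*.

Everitt, R. G. (2017). Bootstrapped synthetic likelihood. arXiv:1711.05825.

Fearnhead, P., Giagos, V. and Sherlock, C. (2014). Inference for reaction networks using the linear noise approximation. *Biometrics* 70.

Golightly, A., Henderson, D. A. and Sherlock, C. (2015). Delayed acceptance particle MCMC for exact inference in stochastic kinetic models. *Statistics and Computing* 25.

Haji-Ali, A.-L. and Tempone, R. (2018). Multilevel and multi-index Monte Carlo methods for the McKean–Vlasov equation. *Statistics and Computing* 28.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25.

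Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics* 21.

Ott, E. and Antonsen, T. M. (2008). Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* 18.

Parker, S. E. and Lee, W. W. (1993). A fully nonlinear characteristic method for gyrokinetic simulation. *Physics of Fluids B* 5.

Pflug, G. Ch. (1996). *Optimization of Stochastic Models*. Kluwer.

Pitt, M. K. and Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association* 94.

Prangle, D. (2016). Lazy ABC. *Statistics and Computing* 26.

Prescott, T. P. and Baker, R. E. (2020). Multifidelity approximate Bayesian computation. *SIAM/ASA Journal on Uncertainty Quantification* 8.

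Prescott, T. P. and Baker, R. E. (2021). Multifidelity approximate Bayesian computation with sequential Monte Carlo parameter sampling. *SIAM/ASA Journal on Uncertainty Quantification* 9.

Ratas, I. and Pyragas, K. (2026). Parameter and hidden-state inference in mean-field models from partial observations of finite-size neural networks. arXiv:2602.09535.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Tanaka, H. (1984). Limit theorems for certain diffusion processes with interaction. In *Stochastic Analysis*. North-Holland.

Warne, D. J., Prescott, T. P., Baker, R. E. and Simpson, M. J. (2022). Multifidelity multilevel Monte Carlo to accelerate approximate Bayesian parameter inference for partially observed stochastic processes. arXiv:2110.14082.

Wilkinson, R. D. (2013). Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. *Statistical Applications in Genetics and Molecular Biology* 12.
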